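\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Short Convergence Proof for Group-based Differentially Private Federated Learning, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GDPFed, due to Xu, Hu, and Kotevska, trains a federated model for clients with different privacy budgets. Their main theorem is a non-convex convergence bound that involves local steps, client sampling, Gaussian noise, and top-$k$ sparsification. We show that the theorem is false as printed, and we give a short, self-contained proof of a corrected version. The proof consists of two elementary lemmas and one use of the descent inequality. It needs no recursion over local steps and no computation of the sampling variance. With the group weights normalized, it gives the original inequality in expectation, with smaller constants, whenever nothing is clipped or discarded. It also gives that inequality with clipping and sparsification under three explicit conditions, none of which can be dropped. For arbitrary clipping thresholds and sparsification levels, it gives a bound with one additional bias term.
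\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{F}{ederated} Learning (FL)~\cite{fedavg} lets many clients train one model while their data stay on their devices. Because model updates can reveal those data, client-level \textit{differential privacy} (DP) is often enforced by clipping each update and adding Gaussian noise~\cite{dpfedavg}. If the clients have different privacy budgets, a common noise level has to serve the most demanding of them.

Xu et al.~\cite{gdpfed} avoid this cost with GDPFed, which gives each group of clients its own noise level and sampling ratio. Its extension GDPFed$^+$ also sparsifies each noisy group update. Their main result~\cite[Theorem~2]{gdpfed} bounds the average squared gradient norm, and they choose the sampling ratios by minimizing that bound.

However, the bound cannot be proved in the generality in which it is stated. Its weights need a normalization, and it does not account fully for the bias of clipping and sparsification. In this work, we give a simple proof of a corrected statement and show that the corrections are needed. Our contributions are as follows:

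\begin{itemize}
\item We prove a convergence bound for every clipping threshold, noise level, sampling ratio, and sparsification level (Theorem~\ref{thm:main}). A single mean-square norm, taken over rounds and clients together, controls the client drift, the mini-batch noise, and the client sampling.
\item We recover the inequality of~\cite{gdpfed}, with its constants and on its whole range of learning rates, under three conditions on how much clipping and sparsification remove (Corollary~\ref{cor:original}). The conditions are vacuous if nothing is removed.
\item We give quadratic counterexamples to the printed statement. They also show that each of the three conditions is needed, up to an absolute constant (Proposition~\ref{prop:counter}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:related} discusses earlier analyses. Section~\ref{sec:analysis} contains the convergence results and Section~\ref{sec:counter} the counterexamples. Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:local}--\ref{app:main} hold the entire proof of Theorem~\ref{thm:main}.

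\section{System Settings and Preliminary}\label{sec:prelim}

\subsection{The Algorithm}

The clients form groups $\mathcal G_1,\dots,\mathcal G_M$ with weights $\omega_m\ge0$ that sum to one. The objective is
\begin{equation}\label{eq:objective}
f=\sum_{m}\frac{\omega_m}{|\mathcal G_m|}\sum_{i\in\mathcal G_m}f_{m,i},\qquad f^*=\inf_{\R^d} f>-\infty .
\end{equation}
The initial model $\theta^0$ is fixed. In round $t$, the server draws a uniform subset $\mathcal S_m^t\subseteq\mathcal G_m$ of size $r_m=q_m|\mathcal G_m|\ge1$. A client takes $\tau$ stochastic gradient steps of size $\eta$ from $\theta^t$. Its displacement $\hat\Delta_{m,i}^t$ is clipped to $\bar\Delta_{m,i}^t=\hat\Delta_{m,i}^t/\max\{1,\|\hat\Delta_{m,i}^t\|/C\}$. The next model is $\theta^{t+1}=\theta^t+U^t$, where
\begin{equation}\label{eq:update}
U^t=\sum_m\omega_mY_m^t,\qquad
Y_m^t=\Top_{k_m}(X_m^t+z_m^t),\qquad
X_m^t=\frac1{r_m}\sum_{i\in\mathcal S_m^t}\bar\Delta_{m,i}^t .
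\end{equation}
Here $z_m^t\sim\mathcal N(0,(C\sigma_m/r_m)^2I_d)$ is the average of the noise vectors added by the sampled clients. The map $\Top_k$ keeps $k$ coordinates of largest magnitude and sets the others to zero. GDPFed is the case $k_m=d$, and GDPFed$^+$ allows any $k_m\in\{0,\dots,d\}$. Subsets, mini-batches, and Gaussian vectors are drawn independently.

Equations~\eqref{eq:objective} and~\eqref{eq:update} apply convex weights to group \textit{averages}. In~\cite{gdpfed}, unrestricted weights are applied to group \textit{sums}, both there and in Assumption~\ref{as:dissim} below. Proposition~\ref{prop:counter}(a) shows that the claimed bound fails under that convention. Remark~\ref{rem:weights} explains what our theorem gives for it.

\subsection{Assumptions and the Original Claim}

We use the three assumptions of~\cite{gdpfed}, normalized as above. Each is required for all $x,y\in\R^d$.

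\begin{assumption}[Smoothness]\label{as:smooth}
Every client satisfies $\|\nabla f_{m,i}(x)-\nabla f_{m,i}(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{as:noise}
A stochastic gradient of $f_{m,i}$ at $x$ has mean $\nabla f_{m,i}(x)$, and each of its coordinates has variance at most $\zeta_{m,i}^2$. We write $\zeta_m^2$ for the average of $\zeta_{m,i}^2$ over $\mathcal G_m$.
\end{assumption}

\begin{assumption}[Dissimilarity]\label{as:dissim}
For constants $\beta\ge1$ and $\kappa\ge0$,
\[
\sum_m\frac{\omega_m}{|\mathcal G_m|}\sum_{i\in\mathcal G_m}\|\nabla f_{m,i}(x)\|^2\le\beta^2\|\nabla f(x)\|^2+\kappa^2 .
\]
\end{assumption}

Put $F_0=f(\theta^0)-f^*$ and $A=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta^t)\|^2$. Theorem~2 of~\cite{gdpfed} claims that
\begin{equation}\label{eq:rate}
\eta\le\min\Big\{\frac1{L\beta^2(12\tau+4)},\ \frac1{16\tau L}\Big\}
\end{equation}
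implies
\begin{equation}\label{eq:claim}
A\le\frac{8F_0}{\eta\tau T}+\mu_1\kappa^2+\mu_2\sum_m\omega_m(1+\phi_m)d\zeta_m^2+\mu_3\sum_m\frac{k_m\omega_m^2C^2\sigma_m^2}{r_mq_m},
\end{equation}
where $\phi_m=(1-k_m/d)^2$ and
\[
\mu_1=4L\eta\tau+4L\eta+64L,\qquad \mu_2=32L\eta\tau+L\eta+L\eta/\tau,\qquad \mu_3=4L/(\eta\tau).
\]
The expectation in $A$ is not printed in~\cite{gdpfed}. We supply it, since Gaussian noise rules out a deterministic bound.

\subsection{Notation for the Analysis}

We let every client compute its update in every round, whether or not it is sampled. This does not change the iterates. We also make the indices random, independently of the run: $t$ is uniform on $\{0,\dots,T-1\}$, the group $m$ has probability $\omega_m$, and $i$ is uniform on $\mathcal G_m$. From now on $\E$ includes this choice, and we omit indices when no confusion can arise. Define
\[
\rms{v}=(\E\|v\|^2)^{1/2},\qquad h=\eta\tau,\qquad
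\nu=\kappa^2+\frac d\tau\sum_m\omega_m\zeta_m^2,\qquad G^2=\beta^2A+\nu .
\]
In particular, $\rms{\nabla f(\theta^t)}=\sqrt A\le G$. All second moments below are finite, because the gradients grow at most linearly and there are finitely many steps.

\section{Related Work}\label{sec:related}

\subsection{Convergence of FedAvg}

The usual analysis of FedAvg~\cite{scaffold,yang} bounds the client drift by unrolling a recursion over the local steps. It then splits the second moment of the server update into mini-batch, sampling, and drift terms. The closest predecessor of GDPFed$^+$ is Fed-SMP~\cite{fedsmp}, whose analysis also rests on a local divergence lemma, but which sparsifies before adding noise. Recently, Wang et al.~\cite{abc} treated partial participation under weaker assumptions, with separate lemmas for the sampling error, the drift, and the dissimilarity along local trajectories.

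We borrow two devices from this literature. Updates of unsampled clients are used in~\cite{yang,abc}. Bounding the drift in terms of itself, from the summed local iteration, appears in~\cite{fednova}; see also~\cite[Lemma~D.10]{morishita}. Our simplification is to do this with the triangle inequality for $\rms{\cdot}$ and to let the same estimate bound the whole server update, so that no splitting is needed. This forgoes the linear speedup in the number of sampled clients proved in~\cite{yang,abc}, which the $\kappa$ and $\zeta$ terms of~\eqref{eq:claim} do not have in our normalization.

The copy of~\cite{gdpfed} available to us does not include its appendices. We therefore compare methods with the works above, and we do not identify the step at which the proof in~\cite{gdpfed} fails. No lemma of that paper is used here.

\subsection{Bias of Clipping and Sparsification}

Clipping is known to bias stochastic gradient methods~\cite{chen,koloskova}, and Zhang et al.~\cite{zhang} keep explicit bias terms in their analysis of DP-FedAvg. We absorb the bias by Young's inequality, as is standard for biased gradients~\cite{ajalloeian}. Beznosikov et al.~\cite{beznosikov} showed that distributed top-$k$ descent can diverge. Bereyhi et al.~\cite{bereyhi} give an example in which the coordinates kept by two workers cancel. Our sparsification counterexamples adapt that cancellation to~\eqref{eq:claim}.

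The inequality $\|\Top_k(x)-x\|^2\le(1-k/d)\|x\|^2$ is standard~\cite{stich}. We extend it to the mean of $\Top_k(x+z)$ for Gaussian $z$. We have not seen this extension stated, although Chen et al.~\cite{chen} exploit the symmetry of noise in a similar spirit for clipping.

\section{Convergence of GDPFed and GDPFed$^+$}\label{sec:analysis}

We first state one lemma about the clients and one about the server, and then combine them.

\subsection{Bounded Local Updates}

\begin{lemma}[Size and Direction of a Local Update]\label{lem:local}
Under Assumptions~\ref{as:smooth}--\ref{as:dissim}, if $hL\le1/12$, then
\[
\rms{\hat\Delta}^2\le\tfrac65h^2G^2,\qquad
\E\langle\nabla f(\theta^t),\hat\Delta\rangle\le-hA+\tfrac65Lh^2G^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Bounded Sparsification Bias}

The coordinates kept in~\eqref{eq:update} depend on the noise, so the mask cannot be treated as fixed. Let $\Gamma_k\le d$ be the expected sum of the $k$ largest squares among $d$ independent standard normal variables.

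\begin{lemma}[Top-$k$ after Gaussian Noise]\label{lem:top}
Let $x\in\R^d$, $z\sim\mathcal N(0,\varsigma^2I_d)$, and $Y=\Top_k(x+z)$. Then
\[
\|\E Y\|\le\|x\|,\qquad
\|\E Y-x\|^2\le(1-k/d)\|x\|^2,\qquad
\E\|Y\|^2\le\|x\|^2+\varsigma^2\Gamma_k .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:top}. For GDPFed, where $k=d$, the lemma is trivial.
\end{proof}

\begin{remark}
The bound on the bias does not depend on the noise level. Its factor $1-k/d$ is attained at $\varsigma=0$ and $x=(1,\dots,1)$, so it cannot be replaced by the factor $(1-k/d)^2$ adopted in~\cite{gdpfed}. The third bound is an equality at $x=0$.
\end{remark}

\subsection{Convergence Analysis}

Define the DP noise term and the bias of the server update by
\[
V=\sum_m\frac{\Gamma_{k_m}\omega_m^2C^2\sigma_m^2}{r_m^2},\qquad
b=\frac1h\,\E[\,U^t-\hat\Delta\mid t,\theta^t\,].
\]
We measure how much sparsification and clipping remove by
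\[
\lambda=\max_m\Big(1-\frac{k_m}d\Big),\qquad
\rho=\frac{\rms{\hat\Delta-\bar\Delta}^2}{\rms{\hat\Delta}^2},\qquad
\alpha=(\sqrt\lambda+\sqrt\rho)^2,
\]
with $0/0=0$. The number $\rho\in[0,1]$ depends on the law of the run. It is zero if clipping is inactive, for instance if all stochastic gradients have norm at most $C/h$.

\begin{theorem}[Convergence of GDPFed and GDPFed$^+$]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:dissim} hold, and let $\eta\le1/(12\tau L\beta^2)$. For all $C$, $\sigma_m$, $r_m$, and $k_m$,
\begin{equation}\label{eq:general}
A\le\frac{2F_0}{hT}+4Lh\nu+\frac{LV}h+\frac32\rms{b}^2 .
\end{equation}
Moreover, $b=0$ if $\alpha=0$. If $\alpha\beta^2\le1/3$, then
\begin{equation}\label{eq:explicit}
A\le\frac{5F_0}{hT}+(4Lh+6\alpha)\nu+\frac{5LV}{2h}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The original inequality follows by comparing coefficients.

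\begin{corollary}[The Bound of Xu, Hu, and Kotevska]\label{cor:original}
Let Assumptions~\ref{as:smooth}--\ref{as:dissim} and~\eqref{eq:rate} hold. Then~\eqref{eq:claim} holds provided that
\begin{itemize}
\item[(C1)] $\alpha\beta^2\le1/3$;
\item[(C2)] $\alpha\le10L$, or $\kappa=0$;
\item[(C3)] $\alpha\le4L\eta\tau^2$, or $\zeta_m=0$ for all $m$.
\end{itemize}
In particular, \eqref{eq:claim} holds for GDPFed whenever clipping is inactive.
\end{corollary}
\begin{proof}
By~\eqref{eq:rate} and (C1), inequality~\eqref{eq:explicit} applies. If $\kappa\ne0$, the coefficient of $\kappa^2$ there is at most $4L\eta\tau+60L\le\mu_1$. If some $\zeta_m\neq0$, the coefficient of $\sum_m\omega_md\zeta_m^2$ is $4L\eta+6\alpha/\tau\le28L\eta\tau\le\mu_2$. Finally, (C1) gives $\Gamma_{k_m}\le d\le\frac32k_m$. Since $q_m\le1\le r_m$, we obtain $\frac52\Gamma_{k_m}/r_m^2\le4k_m/(r_mq_m)$.
\end{proof}

\begin{remark}[Small $k_m$]
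Sparsification does reduce the noise term. For $k\ge1$ and independent standard normal $Z_j$, two applications of Jensen's inequality give
\[
e^{\Gamma_k/(4k)}\le\frac1k\sum_{j=1}^d\E e^{Z_j^2/4}=\frac{\sqrt2\,d}k .
\]
Hence $\Gamma_k\le4k\log(\sqrt2d/k)$. If $|\mathcal G_m|\ge\log(\sqrt2d/k_m)$ for all $m$, then $\Gamma_{k_m}/r_m^2\le4k_m/(r_mq_m)$. In that case~\eqref{eq:general} gives~\eqref{eq:claim} with the single extra term $\frac32\rms{b}^2$, without any of (C1)--(C3).
\end{remark}

\begin{remark}[Weights on Group Sums]\label{rem:weights}
Suppose the server applies weights $w_m\ge0$ to the sparsified group sums, and $\gamma=\sum_mw_mr_m\in(0,1]$. The experimental weights of~\cite{gdpfed} satisfy this. The step is then $\gamma U^t$ with $\omega_m=w_mr_m/\gamma$. The descent inequality~\eqref{eq:descent} holds with $\gamma T$ in the denominator, and the rest of the proof is unchanged. Thus Theorem~\ref{thm:main} holds with $F_0/\gamma$ in place of $F_0$, for the objective~\eqref{eq:objective} with these $\omega_m$. That objective depends on the sampling ratios.
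\end{remark}

\section{Necessity of the Corrections}\label{sec:counter}

We now show that the printed statement fails. In parts (b)--(e) below every group has one client and the weights sum to one, so the conventions with sums and with averages coincide.

\begin{proposition}[Counterexamples]\label{prop:counter}
In each of the following settings, some quadratic instance satisfies Assumptions~\ref{as:smooth}--\ref{as:dissim} and~\eqref{eq:rate} but violates~\eqref{eq:claim}:
\begin{itemize}
\item[(a)] weights on group sums as printed in~\cite{gdpfed}, with nothing clipped or discarded and any prescribed noise multiplier;
\item[(b)] active clipping, with nothing discarded and any prescribed noise multiplier.
\end{itemize}
For every $1\le k<d$, the same is true with $k_m=k$, $\sigma_m=0$, inactive clipping, and any one of the following:
\begin{itemize}
\item[(c)] $\kappa=\zeta_m=0$ and $\alpha\beta^2=4$;
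\item[(d)] $\beta=1$, $\zeta_m=0$, and $\alpha=288L$;
\item[(e)] $\beta=1$, $\kappa=0$, and $\alpha=288L\eta\tau^2$.
\end{itemize}
The instances in (c)--(e) still violate~\eqref{eq:claim} for all sufficiently small $\sigma_m>0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\begin{remark}
For $k\ge2d/3$, the instances (c), (d), and (e) violate only (C1), only (C2), and only (C3), respectively. So none of these conditions can be removed, and their constants can be enlarged by at most a bounded factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of~\cite{gdpfed} does not hold as printed. After the weights are normalized, its inequality holds in expectation under (C1)--(C3), and a bound with an explicit bias term holds for all clipping thresholds and sparsification levels. Both follow from one estimate of the local displacement and one lemma on noisy top-$k$ selection. We have not examined the privacy analysis or the experiments of~\cite{gdpfed}, and our results do not depend on them.

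\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $x_0=\theta^t,x_1,\dots,x_\tau$ be the local iterates of the random client. Let $\xi_j$ be the error of its stochastic gradient at $x_j$, and put $D=\max_{s\le\tau}\rms{x_s-x_0}$. Summing the local steps gives
\begin{equation}\label{eq:split}
x_s-x_0=-\eta\Big(s\nabla f_{m,i}(x_0)+\sum_{j<s}\xi_j\Big)-e_s,\qquad
e_s=\eta\sum_{j<s}\big(\nabla f_{m,i}(x_j)-\nabla f_{m,i}(x_0)\big).
\end{equation}
Each $\xi_j$ has mean zero given the indices and the past, so the vectors in the first bracket are orthogonal in mean square. By Assumptions~\ref{as:noise} and~\ref{as:dissim}, the first term therefore has squared norm at most
\[
\eta^2\tau^2(\beta^2A+\kappa^2)+\eta^2\tau d\sum_m\omega_m\zeta_m^2=h^2G^2 .
\]
Assumption~\ref{as:smooth} gives $\rms{e_s}\le hLD$. Hence $D\le hG+hLD$, and so $\rms{\hat\Delta}\le D\le\frac{12}{11}hG$. This proves the first claim, as $(12/11)^2\le6/5$.

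Now take the inner product of~\eqref{eq:split} at $s=\tau$ with $\nabla f(\theta^t)$. The client gradients average to $\nabla f(\theta^t)$ and the errors $\xi_j$ average to zero. Thus
\[
\E\langle\nabla f(\theta^t),\hat\Delta\rangle\le-hA+\sqrt A\,hLD\le-hA+\tfrac65Lh^2G^2 . \tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:top}}\label{app:top}

The cases $k\in\{0,d\}$ are immediate. So is $\varsigma=0$, because the $d-k$ smallest squares sum to at most $(1-k/d)\|x\|^2$. Otherwise put $y=x+z$; ties have probability zero. By changing signs, assume that all $x_j\ge0$. Let $p_j$ be the probability that coordinate $j$ is discarded, so that $\sum_jp_j=d-k$.

Coordinate $j$ is discarded exactly when $|y_j|<a$, where $a$ is the $k$th largest of the other magnitudes and is independent of $y_j$. Let $\varphi$ be the density of $z_j$. Then $\psi(u)=\varphi(u-x_j)-\varphi(u+x_j)\ge0$ for $u\ge0$, and for fixed $a$,
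\[
\E[y_j\mathbf 1_{|y_j|<a}]=\int_0^au\psi(u)\,du,\qquad
\E[z_j\mathbf 1_{|y_j|<a}]=-\varsigma^2\psi(a),\qquad
\frac{\partial}{\partial x_j}\Pr(|y_j|<a)=-\psi(a).
\]
Averaging the first two identities over $a$ gives
\[
0\le x_j-\E Y_j\le p_jx_j,
\]
which proves the first claim.

By the third identity, each of the independent magnitudes $|y_j|$ is stochastically nondecreasing in $x_j$. So $p_j$ is nonincreasing in $x_j$ and nondecreasing in every other $x_l$. Exchanging $x_j$ and $x_l$ shows that $x_j\ge x_l$ implies $p_j\le p_l$. Chebyshev's sum inequality now gives the second claim:
\[
\|x-\E Y\|^2\le\sum_jp_jx_j^2\le\frac1d\Big(\sum_jp_j\Big)\|x\|^2=(1-k/d)\|x\|^2 .
\]

Finally, $\|y-Y\|^2$ is the sum of the $d-k$ smallest $y_j^2$, which is nondecreasing in every $|y_j|$. Its mean is therefore at least its mean at $x=0$, namely $\varsigma^2(d-\Gamma_k)$. Subtracting this from $\E\|y\|^2=\|x\|^2+\varsigma^2d$ proves the third claim. \hfill$\square$

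\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textit{a) Size of the server update.} Let $\E_z$ average over the Gaussian noise of the current round only, and put $\bar Y_m=\E_zY_m$. The $Y_m$ are independent under $\E_z$. By convexity and Lemma~\ref{lem:top},
\begin{align*}
\E_z\|U\|^2&=\Big\|\sum_m\omega_m\bar Y_m\Big\|^2+\sum_m\omega_m^2\big(\E_z\|Y_m\|^2-\|\bar Y_m\|^2\big)\\
&\le\sum_m(\omega_m-\omega_m^2)\|\bar Y_m\|^2+\sum_m\omega_m^2\E_z\|Y_m\|^2
\le\sum_m\omega_m\|X_m\|^2+V .
\end{align*}
The vector $X_m$ averages clipped updates over an independent uniform subset. Hence $\rms{X}\le\rms{\bar\Delta}\le\rms{\hat\Delta}$, and Lemma~\ref{lem:local} gives $\rms{U}^2\le\frac65h^2G^2+V$.

\textit{b) Descent.} The function $f$ is $L$-smooth, and its increments telescope over the uniform round $t$. So
\begin{equation}\label{eq:descent}
-\frac{F_0}T\le\E\langle\nabla f(\theta^t),U\rangle+\frac L2\rms{U}^2 .
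\end{equation}
By the definition of $b$, the first term on the right equals $\E\langle\nabla f(\theta^t),\hat\Delta+hb\rangle$. Insert Lemma~\ref{lem:local} and step a), use $\frac65+\frac35\le2$, and divide by $h$:
\[
A\le\frac{F_0}{hT}+2Lh(\beta^2A+\nu)+\frac{LV}{2h}+\sqrt A\,\rms{b}.
\]
Since $2Lh\beta^2\le\frac16$ and $\sqrt A\,\rms{b}\le\frac13A+\frac34\rms{b}^2$, this proves~\eqref{eq:general}.

\textit{c) Bias.} Given $(t,\theta^t)$, the vectors $U$ and $\bar Y$ have the same mean, and so do $X$ and $\bar\Delta$. By Jensen's inequality and Lemma~\ref{lem:top},
\[
h\rms{b}\le\rms{\bar Y-X}+\rms{\bar\Delta-\hat\Delta}\le(\sqrt\lambda+\sqrt\rho)\rms{\hat\Delta}.
\]
Lemma~\ref{lem:local} then gives $\frac32\rms{b}^2\le\frac95\alpha(\beta^2A+\nu)$. In particular, $b=0$ if $\alpha=0$. With $c=\frac95\alpha\beta^2$, inequality~\eqref{eq:general} becomes
\[
(1-c)A\le\frac{2F_0}{hT}+\Big(4Lh+\frac95\alpha\Big)\nu+\frac{LV}h .
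\]
If $\alpha\beta^2\le1/3$, then $1/(1-c)\le5/2$, and
\[
\frac{4Lh}{1-c}\le4Lh+10Lhc=4Lh+18Lh\beta^2\alpha\le4Lh+\tfrac32\alpha .
\]
Dividing by $1-c$ proves~\eqref{eq:explicit}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Take $\tau=1$, so that~\eqref{eq:rate} reads $\eta\le1/(16L\beta^2)$. Gradients are exact except in (e).

For (a) and (b), take one group, $d=k_1=r_1=\omega_1=\theta^0=1$, and $\eta=1/16$. Give every client the objective $x^2/2$. The assumptions hold with $L=\beta=1$ and $\kappa=0$.

(a) Take $N$ clients and $T=C=1$. The weight $\omega_1=1$ is the one prescribed in the experiments of~\cite{gdpfed}. With group sums, $f(x)=Nx^2/2$, so $A=N^2$. The right side of~\eqref{eq:claim} is $64N(1+\sigma_1^2)$, which is smaller for large $N$.

(b) Take one client and $T=128$. Each step has root mean square at most $C(1+\sigma_1)$, so $A\to1$ as $C\to0$. The right side of~\eqref{eq:claim} is $\frac12+64C^2\sigma_1^2$, which tends to $\frac12$.

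For (c)--(e), let $u$ be the indicator vector of the first $d-k$ coordinates and $v$ that of the last $k$. Start at $\theta^0=u$. In each instance, every stochastic gradient along the run is a fixed multiple of $u\pm2v$, and
\[
\Top_k(u\pm2v)=\pm2v .
\]
A large $C$ therefore makes clipping inactive, and $\alpha=\lambda=1-k/d$.

(c) Take two groups of weight $\frac12$, with objectives $\frac12x^\top(I\pm H)x$, where $H=2(uv^\top+vu^\top)/(d-k)$. Then $Hu=2v$ and $\|H\|^2=4k/(d-k)$. Since $\nabla f(x)=x$ and $1+\|H\|^2\le4/\lambda$, the assumptions hold with $L=1+\|H\|$, $\beta^2=4/\lambda$, and $\kappa=0$. For any admissible $\eta$, the two sparsified updates cancel. So $\theta^t=u$ for all $t$, and $A=d-k$. The right side of~\eqref{eq:claim} tends to zero as $T\to\infty$.

(d) Use instead the objectives $\frac L2\|x\pm2v\|^2$, with $L=\lambda/288$ and $\eta=1$. Then $\beta=1$ and $\kappa^2=4L^2k$. Again $\theta^t=u$ for all $t$, so $A=\lambda L^2d$. The right side of~\eqref{eq:claim} tends to $72L\kappa^2=\lambda L^2k<A$.

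(e) Take one client with $f(x)=\frac12\sum_{j\le d-k}x_j^2$ and stochastic gradient $\nabla f(x)\pm2v$, where the sign is uniform. Then $L=\beta=1$, $\kappa=0$, and $\zeta_1^2=4$. Let $\eta=\lambda/288$. The first $d-k$ coordinates never move, so $A=\lambda d$. The right side of~\eqref{eq:claim} tends to $136\eta(1+\lambda^2)d\le272\eta d<A$.

Finally, fix $C$ and $T$ for which one of (c)--(e) violates~\eqref{eq:claim}. Write the noise as $C\sigma_m$ times fixed standard normal vectors. Along the noiseless run, the kept magnitudes strictly exceed the discarded ones, so the update is continuous there. The noisy iterates thus converge almost surely to the noiseless ones as the $\sigma_m$ tend to zero. By Fatou's lemma and the continuity of the right side of~\eqref{eq:claim}, the violation persists for small $\sigma_m>0$. \hfill$\square$

\end{document}
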